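\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\lay}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Coded Caching Below Rate $N/M-1$\\ with Reduced Subpacketization Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $K$ users and memory ratio $\mu=1/q$, with $q$ an integer, the coded caching scheme of Tang and Ramamoorthy has rate $q-1$ and uses $q^{K/q-1}$ subfiles per file. It gives up one unit of the coding gain of the Maddah-Ali--Niesen scheme in return for exponentially fewer subfiles. We show that any fixed fraction $\gamma<1$ of this unit can be recovered while keeping an exponential saving. This holds at every fixed memory ratio, as $K\to\infty$. For integer $q$ and positive $\gamma$ below an explicit threshold, which is $1/4$ when $q=2$, our linear scheme has both a lower rate and exponentially fewer subfiles than that of Tang and Ramamoorthy. For integer $q$ and every $\gamma\in[0,1)$, we also determine the least subpacketization exponent of placement delivery arrays. Our linear scheme has a smaller exponent than all such arrays with the same memory and rate whenever $1/\mu$ is an integer or $\mu\le 1/16$.
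\end{abstract}

\section{Introduction}
Caches placed near the users of a content delivery network reduce the traffic that a server must send at peak hours. Maddah-Ali and Niesen \cite{MN} showed that the reduction is far larger when each coded transmission serves many users. Suppose that there are $N$ files and $K$ users, and that each user can store $M=\mu N$ files. It is convenient to write rates in the form
\begin{equation}\label{eq:rate}
R_\gamma=\frac{K(1-\mu)}{K\mu+\gamma}.
\end{equation}
When $K\mu$ is an integer, the scheme of \cite{MN} has rate $R_1$ and splits each file into $\binom{K}{K\mu}$ subfiles. The number of subfiles is called the subpacketization level.

Let $q=1/\mu$. For integer $q$ dividing $K$, Tang and Ramamoorthy \cite{TR} used resolvable designs to obtain the rate $R_0=q-1$ with only $q^{K/q-1}$ subfiles. Yan et al.\ \cite{Yan} found the same parameters independently and introduced placement delivery arrays (PDAs). The smallest exponent known to us at this rate is due to Cheng, Li, Tang and Wei \cite{CLTW}. They use coded placement and $q^{K/(q+1)}$ subfiles, with subspaces that also occur in the storage codes of \cite{WTB}. Wang et al.\ \cite{WCWC} reach $R_0$ at $\mu=z/n$ with $z\binom{n}{z}^{K/n}$ subfiles. Much smaller levels are possible at higher rates \cite{SZG,STD}.

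This paper concerns the rates between $R_1$ and $R_0$. For fixed $\gamma>0$ and arbitrary $N$, we know of no earlier scheme of rate at most $R_\gamma$ whose subpacketization exponent is smaller than that of \cite{MN}. Memory sharing between \cite{MN} and \cite{TR} does not help, because it keeps all the subfiles of both schemes. At $\mu=1/2$, the problem is related to an interpolation question about induced matchings \cite{FHS,Jin}.

\subsection{Main contributions}
In all our results $\mu\in(0,1)$ and $\gamma\in[0,1)$ are fixed and $K\to\infty$. The \emph{exponent} of a family of schemes with $F_s$ subfiles is $\limsup K^{-1}\ln F_s$. We write $H$ for the binary entropy function in nats, so that the scheme of \cite{MN} has exponent $H(\mu)$.
\begin{itemize}
\item For every $\mu$, we construct binary linear schemes of rate at most $R_\gamma$ and exponent at most
\[
(1-\gamma)\eta(\mu)+\gamma H(\mu).
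\]
Here $\eta(\mu)<H(\mu)$ is explicit, and $\eta(1/q)=\frac{\ln q}{q+1}$ for integer $q$. For $\gamma$ positive and below the threshold (\ref{eq:threshold}), this improves both the rate and the exponent of \cite{TR}. At $\gamma=0$ and integer $q$, it gives the exponent of \cite{CLTW}.
\item For integer $q$, the least exponent of PDAs with rate at most $R_\gamma$ is exactly
\[
(1-\gamma)\frac{\ln q}{q}+\gamma H(\mu).
\]
The lower bound holds for all real $q>1$. Consequently, our linear schemes are exponentially smaller than every PDA when $q$ is an integer or $q\ge16$.
\end{itemize}

Section \ref{sec:form} sets up the model, and Section \ref{sec:scheme} gives the construction. Section \ref{sec:comp} contains the comparisons and the lower bound. Section \ref{sec:conc} lists open problems. The longer proofs are in the Appendix.

\section{Problem Formulation and Preliminaries}\label{sec:form}
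A server holds files $W_1,\dots,W_N$ of $F$ bits, each split into $F_s$ equal subfiles. In the placement phase, each of $K$ users stores at most $\mu NF$ bits. In the delivery phase, user $k$ requests $W_{d_k}$ and the server broadcasts at most $RF$ bits. Every user must decode its file without error, for all demands. The number $q=1/\mu$ need not be an integer. We write $[n]=\{1,\dots,n\}$.

\begin{definition}\label{def:pda}
A PDA \cite{Yan} consists of $F_s$ rows and $RF_s$ symbols. Each row $x$ has a set $S_x\subseteq[K]$, and each symbol $s$ has a set $S_s\subseteq[K]$. For each user $k$, the rows with $k\notin S_x$ are matched bijectively to the symbols with $k\in S_s$, and matched pairs satisfy $S_s\setminus\{k\}\subseteq S_x$.
\end{definition}
In a PDA scheme, the users in $S_x$ cache subfile $x$ of every file. Symbol $s$ is the XOR of the requested subfiles matched to it.

To allow coded placement, we use a subspace form of the linear model of \cite{CLTW}.

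\begin{definition}
A \emph{layout} on $n$ users is a finite-dimensional vector space $G$ over $\mathbb F_2$ with subspaces $G_1,\dots,G_n$. A \emph{$j$-move} from $G$ to $G'$ is a linear map $B$ that satisfies $B(G_i)\subseteq G'_i$ for all $i\ne j$ and induces a bijection $G_j\to G'/G'_j$.
\end{definition}

Direct sums of layouts are taken user by user. If $G$ and $G'$ have disjoint sets of users, then $G\otimes G'$ is a layout on their union, with subspaces $G_i\otimes G'$ and $G\otimes G'_i$. A direct sum of $j$-moves is a $j$-move. So is the tensor product of a $j$-move with an identity map.

For $S\subseteq[n]$, let $\lay S$ be the one-dimensional layout whose $i$th subspace is nonzero exactly when $i\in S$. If $A\subseteq A'$ and $j\notin A'$, there is a $j$-move
\begin{equation}\label{eq:elem}
\lay{A\cup\{j\}}\longrightarrow\lay{A'}.
\end{equation}
There are also \emph{trivial} $j$-moves $G\to0$ when $G_j=0$, and $0\to G$ when $G_j=G$.

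\begin{lemma}\label{lem:scheme}
Let $T$ and $X$ be layouts on $K$ users. Suppose that for each $k$ there are decompositions of layouts $T=T'\oplus T''$ and $X=X'\oplus X''$, with a $k$-move $T'\to X'$ and $\dim X''\le\Delta$. Then, for every $N$, there is a linear scheme with
\[
F_s=\dim X,\quad \frac MN=\max_k\frac{\dim X_k}{F_s},\quad R\le\frac{\dim T+K\Delta}{F_s}.
\]
\end{lemma}
\begin{proof}
Regard a file as a linear map $X\to\mathbb F_2^{F/F_s}$ whose values on a basis are the subfiles. User $k$ caches the restriction of every file to $X_k$. Extend the $k$-move by zero to a map $B_k:T\to X$. The server sends $\sum_j W_{d_j}\circ B_j$ on a basis of $T$. For each $k$, it also sends $W_{d_k}$ on the corresponding $X''$.

If $v\in T_k$ and $j\neq k$, then $B_jv\in X_k$. User $k$ can therefore cancel these terms and obtain $W_{d_k}(B_kv)$. This suffices, since $B_kT_k+X_k+X''=X$.
\end{proof}

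\begin{example}\label{ex:three}
Let $T=X=\mathbb F_2^2$, and give each of three users a different line, as in \cite{CLTW}. Of each file $(W^1,W^2)$, they cache $W^1$, $W^2$ and $W^1\oplus W^2$, respectively. The server sends
\[
W_{d_1}^2\oplus W_{d_2}^1\oplus W_{d_3}^1\quad\text{and}\quad W_{d_1}^2\oplus W_{d_2}^1 .
\]
User 1 decodes from the first signal, user 2 from the second, and user 3 from their sum.
\end{example}

We first work with fractional numbers of copies of layouts, and round at the end. A \emph{mixture} is a finite formal sum $\bG=\sum_G m_G\,G$ with real $m_G>0$. Different terms may be isomorphic layouts. Put
\[
\dim\bG=\sum_G m_G\dim G,\qquad \dim_j\bG=\sum_G m_G\dim G_j .
\]
We write $\bT\to\bX$ if, for each user $j$, some finite family of $j$-moves with nonnegative real weights has sources summing to $\bT$ and targets summing to $\bX$. The source and target of each move are direct sums of terms, and are counted as the formal sums of those terms.

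\section{A Scheme for Rates Below $N/M-1$}\label{sec:scheme}
The scheme is built from a small object that has rate $q-1$.

\subsection{Seed Construction}
\begin{definition}
A \emph{seed} of ratio $\mu$ is a mixture $\bG$ on $n_0$ users with $\dim\bG=1$, $\dim_j\bG=\mu$ for all $j$, and $(q-1)\bG\to\bG$. Its \emph{cost} is
\[
h=\frac1{n_0}\sum_G m_G\dim G\,\ln\frac1{m_G}.
\]
\end{definition}
A tensor power of a seed is a seed with the same ratio and cost. To see this, apply the moves in the factor containing the given user and the identity in the other factors.

\begin{example}\label{ex:class}
For integer $q$, the mixture $\frac1q\sum_{i\in[q]}\lay{\{i\}}$ is a seed of cost $\frac{\ln q}{q}$. It corresponds to one parallel class of the design in \cite{TR}. Its nontrivial $j$-moves are $\lay{\{j\}}\to\lay{\{i\}}$ for $i\ne j$, each with weight $1/q$.

More generally, the uniform mixture of all $\lay S$ with $S\subseteq[n_0]$ and $|S|=z$ is a seed of ratio $z/n_0$. Here one gives equal weights to the moves (\ref{eq:elem}) between its terms. Its cost $n_0^{-1}\ln\binom{n_0}{z}$ is the exponent of \cite{WCWC}.
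\end{example}

We next extend Example \ref{ex:three} to every ratio. For $\mu\le1/2$, put
\[
r=\lceil q\rceil,\qquad b=\frac{r\mu-1}{r-1},\qquad a=\mu-2b,
\]
and define, with the convention $0\ln(1/0)=0$,
\begin{equation}\label{eq:eta}
\eta(\mu)=\frac{r}{r+1}\,a\ln\frac1a+b\ln\frac1b .
\end{equation}
For $\mu>1/2$, put $\eta(\mu)=\eta(1-\mu)$. If $q$ is an integer, then $b=0$ and $\eta(\mu)=\frac{\ln q}{q+1}$.

\begin{lemma}\label{lem:seed}
For every $\mu\in(0,1)$ there is a seed of ratio $\mu$ and cost $\eta(\mu)$.
\end{lemma}
\begin{proof}
Let $\mu\le1/2$. Since $(1-(r-q))(q-1)\ge0$, we have
\begin{equation}\label{eq:frac}
(r-q)q\le r-1 .
\end{equation}
Thus $0\le b\le\mu^2$. Also $a>0$, because either $b=0$ or $\mu<1/2$.

Index the users by $\mathbb Z_{r+1}$. Let $C$ be the $r$-dimensional space spanned by vectors $v_i$, $i\in\mathbb Z_{r+1}$, whose only relation is $\sum_i v_i=0$. Let $C_i$ be spanned by $v_i$, and put
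\[
\bG=a\,C+b\sum_{i}\lay{\{i,i+1\}} .
\]
The pair terms are omitted if $b=0$. Then $\dim\bG=ra+(r+1)b=1$ and $\dim_j\bG=a+2b=\mu$, and the cost is (\ref{eq:eta}).

Fix $j$. Choose $r-1$ of the vectors $v_i$, $i\ne j$, as a basis of $C/C_j$. If $b>0$, then $r\ge3$, and we include $v_{j-1}$ and $v_{j+1}$. Give each chosen vector a demand of $a$. Give the generator of each pair term not containing $j$ a demand of $b$. The source $C$ has supply $(q-1)a$, and each of the two pairs containing $j$ has supply $(q-1)b$. Total supply and total demand both equal $1-\mu$.

The generator of $\lay{\{j,j+1\}}$ may be mapped to $v_{j+1}$ or to the generator of $\lay{\{j+1,j+2\}}$. Both maps respect the subspaces of all users other than $j$. These two targets can absorb the whole supply of that pair, since $b\le\mu^2$ is equivalent to $(q-1)b\le a+b$. The pair $\{j-1,j\}$ is treated symmetrically, using two other targets.

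The source $C$ meets all the remaining demand. Indeed, each target vector $v$ lies in the subspace of some user $i\ne j$. Map $v_i$ to $v$, and map $v_l$ to $0$ for $l\ne i,j$. This respects every user other than $j$ and sends $v_j$ to $v$.

Selecting one source for each of the $r-1$ chosen vectors gives a $j$-move onto $C$. We weight these selections by the product of the proportions in the assignment above. A pair target needs only one source. Trivial moves account for the remaining terms, so $(q-1)\bG\to\bG$.

Finally, replace each layout by its dual space and each subspace by its annihilator. The transpose of a $j$-move is a $j$-move in the opposite direction. This gives a seed of ratio $1-\mu$ with the same cost.
\end{proof}

\subsection{Using a seed for coded caching}
We divide the users into blocks of a large constant size. In each summand of the file space, about a fraction $1-\gamma$ of the blocks follow the seed. In the remaining blocks, the users cache almost independently.

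We then weight the summands so that the total number of users caching a summand is nearly constant. This creates a negative correlation of order $1/K$ between users in different blocks. We also add one imaginary user. The subfiles come from the part that this user caches, and the transmissions from the part that it does not. The negative correlation is what lowers the rate. The imaginary user plays a role similar to the parity coordinate in \cite{TR}.

Fix a seed $\bG$ of cost $h$ on $n_0$ users. Fix also $\gamma_1\in(\gamma,1)$, a multiple $n\ge2$ of $n_0$, and $\xi>0$.

\smallskip\noindent{\bf Construction}
\begin{enumerate}
\item Let $\pi(S)\propto x^{|S|}\exp(-\epsilon|S|^2)$ be a probability distribution on the subsets of $[n]$, with $x>0$ chosen so that $\E|S|=\mu n$. As $\epsilon\to0$, the variance of $|S|$ tends to $n\mu(1-\mu)$. Fix $\epsilon>0$ so that
\[
\gamma_1\Var|S|>\gamma n\mu(1-\mu).
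\]
\item Form the block mixture
\[
\sum_G m_G\,G=(1-\gamma_1)\bG^{\otimes n/n_0}+\gamma_1\sum_S\pi(S)\lay S .
\]
Give each term of the first part the \emph{label} $\rho_G=\mu$, and each term $\lay S$ of the second part the label $|S|/n$. Let $\rho$ be the label of a random term, chosen with probability $m_G\dim G$.
\item For parameters $\delta>0$ and $y_0$, put
\begin{align*}
f(y)&=\exp(-\delta|y-y_0|),\\
w_X(y)&=\E[\rho f(y+\rho)],\\
w_T(y)&=\E[(1-\rho)f(y+\rho)].
\end{align*}
\item Take $L=\lceil K/n\rceil$ blocks. For a tuple $\omega$ of $L$ terms, let $G^\omega$ be their tensor product, $m_\omega$ the product of their coefficients, and $y_\omega$ the sum of their labels. Put
\begin{align*}
\bX&=\sum_\omega m_\omega w_X(y_\omega)\,G^\omega,\\
\bT&=\sum_\omega m_\omega w_T(y_\omega)\,G^\omega .
\end{align*}
\item Put $\Lambda=\exp(nL(h_1+2\xi))$, where
\[
h_1=(1-\gamma_1)h+\gamma_1H(\mu)+\frac{\ln2}{n}.
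\]
Multiply $\bX$ and $\bT$ by $\Lambda$ and round all coefficients down. Taking direct sums gives layouts $X$ and $T$. Discard the $nL-K$ extra users.
\end{enumerate}

The following three claims are proved in the Appendix. Implied constants may depend on all the fixed parameters, but not on $K$.

\begin{claim}\label{cl:moves}
There is $\delta_0>0$, independent of $L$ and $y_0$, such that $\bT\to\bX$ whenever $\delta\le\delta_0$. The moves for each user come from a fixed finite list of moves on its own block, tensored with the identity on the other blocks.
\end{claim}

\begin{claim}\label{cl:rate}
For each sufficiently small $\delta$ and all large $K$, one can choose $y_0$ so that $\dim\bX=\Omega(K^{-1/2})$ and, for all $k$,
\[
\frac{\dim_k\bX}{\dim\bX}\le\mu-\Omega\Big(\frac1K\Big),\quad
\frac{\dim\bT}{\dim\bX}\le R_\gamma-\Omega\Big(\frac1K\Big).
\]
\end{claim}

\begin{claim}\label{cl:round}
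For $\delta\le\delta_0$, the layouts $T$ and $X$ satisfy the hypothesis of Lemma \ref{lem:scheme} with some $\Delta\le\Lambda\exp(-\Omega(K))$. Moreover, $\dim X\ge\Lambda\dim\bX-\Delta$.
\end{claim}

\begin{theorem}\label{thm:main}
Fix $\mu\in(0,1)$, $\gamma\in[0,1)$ and a seed of ratio $\mu$ and cost $h$. For all large $K$ and every $N$, there is a binary linear scheme with $M/N\le\mu$, $R\le R_\gamma$ and
\[
\ln F_s\le K\big((1-\gamma)h+\gamma H(\mu)\big)+o(K).
\]
One can always take $h=\eta(\mu)$. If $q$ is an integer, the bound with $h=\frac{\ln q}{q}$ is attained by PDAs.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:scheme}. By Claim \ref{cl:round} and the lower bound on $\dim\bX$, the memory ratio and the rate exceed the two ratios of Claim \ref{cl:rate} by at most $\exp(-\Omega(K))$. They are therefore at most $\mu$ and $R_\gamma$ for large $K$. Since $w_X\le1$, we have $F_s\le\Lambda$. Hence the least achievable $F_s$ has exponent at most $h_1+2\xi$. Now let $\xi\to0$, $n\to\infty$ and $\gamma_1\to\gamma$.

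Lemma \ref{lem:seed} provides a seed with $h=\eta(\mu)$. With the first seed of Example \ref{ex:class}, every term is one-dimensional and every nontrivial move has the form (\ref{eq:elem}). Take the summands of $X$ as rows and those of $T$ as symbols. Let $S_s$ consist of the users for which $s$ is the source of a nontrivial move. Give each uncached subfile that is sent uncoded its own symbol, with a one-element set. This satisfies Definition \ref{def:pda}.
\end{proof}

\section{Comparison with Earlier Schemes}\label{sec:comp}
Since $\eta(\mu)<H(\mu)$ (see Appendix, Lemma \ref{lem:eta}), Theorem \ref{thm:main} saves an exponential factor over \cite{MN} for all $\mu$ and all $\gamma<1$.

Now let $q$ be an integer. For $\gamma>0$, our rate is below the rate $q-1$ of \cite{TR,Yan,CLTW}. Moreover, $(R_0-R_\gamma)/(R_0-R_1)\to\gamma$, so a fraction $\gamma$ of the gap to \cite{MN} is removed. Our exponent is smaller than that of \cite{TR} whenever
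\begin{equation}\label{eq:threshold}
\gamma<\gamma_q=\frac{\ln q}{q\big((q+1)H(1/q)-\ln q\big)} .
\end{equation}
For $q=2$ we have $F_s\le2^{(1+2\gamma)K/3+o(K)}$ and $\gamma_2=1/4$.

The next theorem compares our scheme with all PDAs at once. It is proved in the Appendix. For a PDA, let $t$ be the mean of $|S_x|$ over the rows, and let $g$ be the mean of $|S_s|$ over the symbols.

\begin{theorem}\label{thm:conv}
Fix $\mu\in(0,1)$ and $\gamma\in[0,1)$. Every sequence of PDAs with $K\to\infty$, $M/N\le\mu$ and $R\le R_\gamma$ satisfies
\[
\ln F_s\ge K\Big((1-\gamma)\frac{\ln q}{q}+\gamma H(\mu)\Big)-o(K).
\]
The same conclusion holds if the assumptions on memory and rate are replaced by $t/K\to\mu$ and $g-t\ge\gamma$.
\end{theorem}

For integer $q$, Theorems \ref{thm:main} and \ref{thm:conv} match. The least PDA exponent is thus the straight line in $\gamma$ joining the exponents of \cite{TR} and \cite{MN}. If $q$ is an integer or $q\ge16$, then $\eta(\mu)<\frac{\ln q}{q}$ by Lemma \ref{lem:eta}, so our linear scheme goes below the bound for PDAs. Table \ref{tab} gives numerical values.

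\begin{table}[t]
\centering
\caption{Exponents in bits per user for $M/N=1/q$, and the threshold $\gamma_q$}
\label{tab}
\begin{tabular}{lccccc}
\hline\hline
Scheme & Rate & $q=2$ & $q=3$ & $q=4$ & $q=8$\\
\hline
\cite{TR,Yan} & $R_0$ & 0.500 & 0.528 & 0.500 & 0.375\\
\cite{CLTW} & $R_0$ & 0.333 & 0.396 & 0.400 & 0.333\\
Our linear scheme & $R_{1/6}$ & 0.444 & 0.483 & 0.469 & 0.368\\
Optimal PDA & $R_{1/6}$ & 0.583 & 0.593 & 0.552 & 0.403\\
\cite{MN} & $R_1$ & 1.000 & 0.918 & 0.811 & 0.544\\
\hline
$\gamma_q$ & & 0.250 & 0.253 & 0.243 & 0.198\\
\hline\hline
\end{tabular}
\end{table}

\begin{remark}
Following \cite{FHS}, Jin et al.\ \cite{Jin} ask for which $c\in(1,2]$ there are graphs on $V$ vertices whose edges split into $K\sim c\log_2V$ induced matchings of a common size $V/4+\Omega(V/\log V)$. The answer is exactly $c<2$.

For $c<2$, take an optimal PDA with $\mu=1/2$ and $\gamma=2/c-1$. Its $K$ matchings between rows and symbols are edge-disjoint and induced. Here $V=(1+R)F_s$, so $\log_2V\sim K(1+\gamma)/2=K/c$. Each matching has at least $F_s/2\ge\frac V4(1+\frac{\gamma}{K+\gamma})$ edges, and we trim them to equal size.

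Conversely, given such a graph with matchings of size $z$, use its vertices both as rows and as symbols. Let $S_s$ list the matchings that cover $s$, and let $S_x$ list those that miss $x$. This is a PDA with $t+g=K$ and $g-t=K(4z/V-1)\ge\gamma$ for some fixed $\gamma>0$. By (\ref{eq:excess}) below, $g-t\le1$, so $t/K\to1/2$. Theorem \ref{thm:conv} then gives $c\le2/(1+\gamma)<2$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}
We have shown that rates strictly below $N/M-1$ can be reached with exponentially fewer subfiles than in \cite{MN}, at every fixed memory ratio. For integer $N/M$, we improved the rate and the exponent of \cite{TR} simultaneously, and we found the exact exponent of PDAs between the rates of \cite{TR} and \cite{MN}.

These results are asymptotic. We have not optimized the $o(K)$ terms, and we claim no gain for small $K$. The lower bound applies only to PDAs, and the least exponent of general linear schemes remains open. The seed of Lemma \ref{lem:seed} is not always the cheapest: at $\mu=2/5$, the subset seed of Example \ref{ex:class} costs slightly less. Any cheaper seed improves Theorem \ref{thm:main} for all $\gamma<1$ at once.

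\begin{thebibliography}{10}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{TR} L. Tang and A. Ramamoorthy, ``Coded caching with low subpacketization levels,'' arXiv:1607.07920, 2016.
\bibitem{Yan} Q. Yan, M. Cheng, X. Tang and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{CLTW} M. Cheng, J. Li, X. Tang and R. Wei, ``Linear coded caching scheme for centralized networks,'' arXiv:1810.06017, 2018.
\bibitem{WTB} Z. Wang, I. Tamo and J. Bruck, ``Explicit minimum storage regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{WCWC} J. Wang, M. Cheng, K. Wan and G. Caire, ``Novel frameworks for coded caching via Cartesian product with reduced subpacketization,'' arXiv:2108.08486, 2021.
\bibitem{SZG} C. Shangguan, Y. Zhang and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach,'' arXiv:1608.03989, 2016.
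\bibitem{STD} K. Shanmugam, A. M. Tulino and A. G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' arXiv:1701.07115, 2017.
\bibitem{FHS} J. Fox, H. Huang and B. Sudakov, ``On graphs decomposable into induced matchings of linear sizes,'' \emph{Bull. Lond. Math. Soc.}, vol. 49, 2017.
\bibitem{Jin} J. Jin, Z. Xiao, X. Li and Z. Xiao, ``Ruzsa--Szemer\'edi graphs at the quarter threshold,'' arXiv:2612.34390, 2026.
\end{thebibliography}

\appendix

We record three properties of the block mixture. First, $\E\rho=\mu$, and by Step 1 the variance $\sigma^2=\Var\rho$ satisfies
\begin{equation}\label{eq:sigma}
n\sigma^2>\gamma\mu(1-\mu).
\end{equation}
Second, the seed has ratio $\mu$ and $\pi$ is symmetric in the users. Hence, for every user $j$ and every function $\psi$,
\begin{equation}\label{eq:label}
\sum_G m_G\dim G_j\,\psi(\rho_G)=\E[\rho\,\psi(\rho)] .
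\end{equation}
Third, $\pi$ has entropy at most $nH(\mu)$, so a random term satisfies
\begin{equation}\label{eq:cost}
\E\ln(1/m_G)\le nh_1 .
\end{equation}

\subsection*{Proof of Claim \ref{cl:moves}}
Fix a user $j$. Fix the terms in all the other blocks, and let $y$ be the sum of their labels. Put
\[
u(\rho)=\frac{w_T(y+\rho)}{f(y)},\qquad v(\rho)=\frac{w_X(y+\rho)}{f(y)} .
\]
It suffices to find weighted $j$-moves with sources $\sum m_Gu(\rho_G)G$ and targets $\sum m_Gv(\rho_G)G$. Labels lie in $[0,1]$, so $u=1-\mu+O(\delta)$ and $v=\mu+O(\delta)$, uniformly in $y$ and $y_0$. We also have the exact balance
\begin{equation}\label{eq:balance}
\E[\rho\,u(\rho)]=\E[(1-\rho)v(\rho)] .
\end{equation}
Indeed, if $\rho'$ is an independent copy of $\rho$, both sides equal $\E[\rho(1-\rho')f(y+\rho+\rho')]/f(y)$.

Consider first the part $\bG'=(1-\gamma_1)\bG^{\otimes n/n_0}$. Apply $(q-1)\bG'\to\bG'$ with weight $\min\{u(\mu)/(q-1),v(\mu)\}$. A multiple of $\bG'$ is left over on at most one side. Put
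\[
D=(1-\gamma_1)\big(\mu u(\mu)-(1-\mu)v(\mu)\big)=O(\delta).
\]

If $D>0$, sources are left over. Projection onto $G_j$ is a $j$-move from any layout $G$ to $\dim G_j$ copies of $\lay{[n]\setminus\{j\}}$. The leftover sources thus cover exactly $D$ copies of this target from the second part of the block.

If $D<0$, targets are left over. Any $G$ is the target of a $j$-move from $\dim(G/G_j)$ copies of $\lay{\{j\}}$, which sends their generators to a basis of a complement of $G_j$. The leftover targets thus use exactly $|D|$ copies of this source from the second part.

It remains to match the second part. Let $\pi_s$ be the probability of one particular set of size $s$. For $0\le s\le n-1$, the supply of sources $\lay{A\cup\{j\}}$ and the demand for targets $\lay A$, over all $A\not\ni j$ with $|A|=s$, are
\[
\gamma_1\tbinom{n-1}{s}\pi_{s+1}\,u\big(\tfrac{s+1}n\big)
\quad\text{and}\quad
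\gamma_1\tbinom{n-1}{s}\pi_s\,v\big(\tfrac sn\big).
\]
Subtract $D$ from the demand at level $n-1$ if $D>0$. Subtract $|D|$ from the supply at level $0$ if $D<0$. By (\ref{eq:balance}), total supply then equals total demand.

At $\delta=0$ we have $D=0$, and all supplies and demands are positive. Their ratio at level $s$ is $(q-1)x\exp(-\epsilon(2s+1))$, which is strictly decreasing in $s$. Hence, for each $i\le n-2$, the supply at levels $0,\dots,i$ strictly exceeds the demand at those levels. Positivity and these finitely many strict inequalities persist for all $\delta$ up to some $\delta_0>0$.

Matching supply to demand in increasing order of level therefore sends level $s$ only to levels $s'\ge s$. Spread the amount sent from $s$ to $s'$ equally over the moves (\ref{eq:elem}) with $|A|=s$ and $|A'|=s'$. By symmetry, each source and each target receives its correct weight. Trivial moves account for the remaining terms. \hfill$\square$

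\subsection*{Proof of Claim \ref{cl:rate}}
By (\ref{eq:sigma}), for small $\delta$ we can fix $\kappa$ with
\begin{equation}\label{eq:kappa}
\frac{\gamma(1-\mu)}{n}<\kappa<\frac{\exp(-\delta)\,\sigma^2}{\mu}.
\end{equation}
Let $\rho_0,\dots,\rho_L$ be independent copies of $\rho$, with sum $Y$. Put $Z=\E f(Y)$. A star denotes the law with density $f(Y)/Z$, under which the labels are exchangeable. Put $\nu=\E_*\rho_0$. The definitions and (\ref{eq:label}) give
\begin{gather*}
\dim\bX=Z\nu,\qquad \dim\bT=Z(1-\nu),\\
\dim_k\bX=Z\,\E_*[\rho_0\rho_1].
\end{gather*}

Suppose that $|y_0-(L+1)\mu|\le\sqrt L$. By the Berry--Esseen theorem, $Y$ lies within a sufficiently large constant distance of $y_0$ with probability $\Omega(L^{-1/2})$. Hence $Z=\Omega(L^{-1/2})$.

The event $|Y-y_0|>(4/\delta)\ln L$ has starred probability at most $L^{-4}/Z$, and $|Y-y_0|=O(L)$ always. Therefore
\[
\E_*(Y-y_0)^2=O(\ln^2L).
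\]
In particular, $(L+1)\nu=y_0+O(\ln L)$. Since $\nu$ is continuous in $y_0$, we can choose $y_0$ in the stated range so that $\nu=\mu+\kappa/L$. This gives $\dim\bX=\Omega(K^{-1/2})$.

Changing $\rho_0$ changes $f(Y)$ by a factor of at most $\exp(\delta)$. So the starred law of $\rho_0$ has density at least $\exp(-\delta)$ with respect to its original law, and $\Var_*\rho_0\ge\exp(-\delta)\sigma^2$. By exchangeability,
\begin{align*}
\Cov_*(\rho_0,\rho_1)&=\frac{\Var_*Y}{L(L+1)}-\frac{\Var_*\rho_0}{L}\\
&\le-\frac{\exp(-\delta)\sigma^2-o(1)}{L}.
\end{align*}
The memory ratio is $\nu+\Cov_*(\rho_0,\rho_1)/\nu$. By the right inequality in (\ref{eq:kappa}), it is at most $\mu-\Omega(1/L)$. Finally,
\begin{align*}
\frac{1-\nu}{\nu}&=q-1-\frac{\kappa}{\mu^2L}+O(L^{-2}),\\
R_\gamma&=q-1-\frac{\gamma(1-\mu)}{\mu^2nL}+O(L^{-2}).
\end{align*}
The left inequality in (\ref{eq:kappa}) gives the bound on the rate. \hfill$\square$

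\subsection*{Proof of Claim \ref{cl:round}}
Fix a user. Multiply the weights of its moves by $\Lambda$ and round them down. The number of copies of $G^\omega$ used as sources is then an integer not exceeding $\Lambda m_\omega w_T(y_\omega)$, so these copies exist in $T$. The same holds for targets in $X$. The direct sum of the moves is the required move $T'\to X'$.

By Claim \ref{cl:moves}, each $G^\omega$ occurs in boundedly many moves, with bounded multiplicity. Hence at most $\min\{C_0,\Lambda m_\omega\}$ of its copies in $X$ are left uncovered, for a constant $C_0\ge1$. The same bound applies to the fraction of a copy lost in Step 5. Both assertions therefore hold with
\begin{align*}
\Delta&=\sum_\omega\dim G^\omega\min\{C_0,\Lambda m_\omega\}\\
&=\Lambda\,\E\min\Big\{\frac{C_0}{\Lambda m_\omega},1\Big\},
\end{align*}
where $\omega$ consists of $L$ independent random terms.

By (\ref{eq:cost}) and Hoeffding's inequality, $\ln(1/m_\omega)\le nL(h_1+\xi)$ except with probability $\exp(-\Omega(L))$. When this inequality holds, $\Lambda m_\omega\ge\exp(nL\xi)$. Thus $\Delta\le\Lambda\exp(-\Omega(K))$. \hfill$\square$

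\subsection*{Two numerical lemmas}
\begin{lemma}\label{lem:eta}
We have $\eta(\mu)<H(\mu)$ for all $\mu\in(0,1)$. For $q\ge2$,
\begin{equation}\label{eq:etabound}
\eta(\mu)\le\frac{\ln q}{q+1}+\frac2{q^2}+\frac{3\ln q}{q^3}.
\end{equation}
If $q$ is an integer or $q\ge16$, then $\eta(\mu)<\frac{\ln q}{q}$.
\end{lemma}
\begin{proof}
By symmetry, assume $\mu\le1/2$. The quantity $(r+1)\eta(\mu)$ is the entropy of a distribution with $r$ masses $a$ and $r+1$ masses $b$. Hence
\[
\eta(\mu)\le\frac{\ln(2r+1)}{r+1}<\frac{\ln(2r)}{r}\le H(1/r)\le H(\mu).
\]

Next apply Gibbs' inequality with weight $1$ on each mass $a$ and weight $1/q$ on each mass $b$. This gives
\[
\eta(\mu)\le\frac{\ln\big(r+(r+1)/q\big)}{r+1}+b\ln q .
\]
Since $r<q+1$, the logarithm in the first term is at most $\ln q+2(q+1)/q^2$. Moreover, by (\ref{eq:frac}),
\[
\frac1{r+1}+b-\frac1{q+1}=\frac{(r-q)(2q+r+1)}{q(q+1)(r^2-1)}\le\frac3{q^3}.
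\]
This proves (\ref{eq:etabound}). Its right side is below $\frac{\ln q}q$ when $(\frac q{q+1}-\frac3q)\ln q>2$, which holds for $q\ge16$. For integer $q$, we have $\eta(\mu)=\frac{\ln q}{q+1}$.
\end{proof}

For the second lemma, let $0<\tau<1$. For integers $e\ge0$, put
\[
c_e=(q-1)(1-\tau)^{e-1},\qquad \varphi_e=\ln(1+c_e),
\]
so that $\varphi_1=\ln q$. Define
\[
\alpha=\frac{\exp(-\varphi_1)-\exp(-\varphi_0)}{\varphi_0-\varphi_1},\qquad
\beta=1-\mu-\alpha\ln q .
\]
The function $\alpha$ is smooth in $\tau$, and $0<\alpha<\mu$ by the mean value theorem. Since $\ln q<q-1$, we have $\beta>0$.

\begin{lemma}\label{lem:point}
For all $u>0$ and all integers $e\ge0$,
\begin{multline*}
(1-\alpha+\alpha u)\ln\Big(1+\frac{c_e}{u}\Big)+\beta(u-1)\\
\ge\varphi_0-e(\varphi_0-\varphi_1).
\end{multline*}
\end{lemma}
\begin{proof}
For $p\in[0,\mu]$, put $\beta_p=1-\mu-p\ln q>0$ and
\[
J_p(c,u)=(1-p+pu)\ln(1+c/u)+\beta_p(u-1).
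\]
For fixed $c$, use the variable $\lambda=u/(u+c)$. Then
\[
\lambda\frac{\partial J_p}{\partial\lambda}
=p-1+\frac{c\beta_p\lambda}{(1-\lambda)^2}
+cp\int_0^1\frac{\lambda v\,dv}{1-v+\lambda v}.
\]
This is increasing in $\lambda$, so a stationary point in $u$ is a global minimum.

The $u$-derivative at $u=1$ is $p\ln(1+c)-\frac c{1+c}+\beta_p$. It vanishes for $c=c_1$ and every $p$. It also vanishes for $c=c_0$ and $p=\alpha$. Hence $J_p(c_1,u)\ge\varphi_1$ and $J_\alpha(c_0,u)\ge\varphi_0$. This settles $e=0$ and $e=1$.

We next show that, for all $z>0$ and $p\in[0,\mu]$,
\begin{equation}\label{eq:tangent}
J_p(zc_1,u)\ge\varphi_1+(1-\mu)\ln z .
\end{equation}
As $J_p$ is affine in $p$, it suffices to check the endpoints. For $p=0$, use $u-1\ge\ln u$ and
\[
\ln\big(\mu+(1-\mu)z/u\big)\ge(1-\mu)\ln(z/u).
\]
For $p=\mu$, the derivative of $J_\mu(zc_1,u)-(1-\mu)\ln z$ with respect to $\ln z$ is
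\[
\frac{\mu(1-\mu)u(z-1)}{\mu u+(1-\mu)z}.
\]
The minimum is therefore at $z=1$, where (\ref{eq:tangent}) is already known.

Taking $u=1$ and $z=1/(1-\tau)$ in (\ref{eq:tangent}) gives $-(1-\mu)\ln(1-\tau)\le\varphi_0-\varphi_1$. Taking $z=(1-\tau)^{e-1}$ and $p=\alpha$ then proves the lemma for $e\ge2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:conv}}
We reveal the elements of a random set $S_x$ gradually and bound the rate at which information is gained. Jin et al.\ \cite{Jin} use an entropy argument with random exposure for the case corresponding to $\mu=1/2$ and $\gamma=0$. Here only the elements that are present are exposed.

\emph{Step 1: set sizes.}
Call a triple $(x,k,s)$ an \emph{edge} if $x$ and $s$ are matched for user $k$. Its \emph{excess} is the integer $e=|S_x|-|S_s|+1\ge0$. Counting edges gives $Rg=K-t$. A uniform edge chooses $x$ with probability proportional to $K-|S_x|$, and $s$ with probability proportional to $|S_s|$. Hence
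\begin{equation}\label{eq:excess}
0\le\E e=1-(g-t)-\frac{\Var|S_x|}{K-t}-\frac{\Var|S_s|}{g},
\end{equation}
where the variances refer to uniform rows and uniform symbols.

If $M/N\le\mu$ and $R\le R_\gamma$, then $t\le\mu K$ and $g\ge\mu K+\gamma$. With (\ref{eq:excess}), this gives $t/K\to\mu$ and $g-t\ge\gamma$. From now on we use only these two properties. By (\ref{eq:excess}), they imply that $\E e\le1-\gamma$, that $g-t\le1$, that $R\to q-1$, and that both variances are $O(K)$.

\emph{Step 2: thinning.}
Put $\zeta=K^{-1/4}$. Let $\mathcal P$ be the law of $S_s$ for a uniform symbol. Let $\mathcal Q$ be the law that uses $\mathcal P$ with probability $\zeta$ and otherwise takes $S_x$ for a uniform row.

Given a set $S$, form $A\subseteq S$ by keeping each element independently with probability $\tau$. Let $P$ and $Q$ be the laws of $A$ under $\mathcal P$ and $\mathcal Q$. Note that $P\le Q/\zeta$. Fix $\tau_0\in(0,1/2)$. All estimates below are uniform for $\tau\in[\tau_0,1-\tau_0]$.

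For $k\notin A$, put $P_k(A)=P(A\cup\{k\})/\tau$, and define $Q_k$ likewise. Thus $P_k(A)$ is the probability that $k\in S$ and that $S\setminus\{k\}$ is thinned to $A$. In particular, $\sum_{k,A}P_k(A)=g$. The conditional probability under $\mathcal Q$ that $k\in S$, given $A$, is
\[
\lambda_k(A)=(1-\tau)\,Q_k(A)/Q(A).
\]
Define
\begin{align*}
L_P&=\sum_{k,A}P_k(A)\ln\frac1{\lambda_k(A)},\\
I_P&=-\sum_AP(A)\ln Q(A)-H(\tau)\,\E_{\mathcal P}|S| .
\end{align*}
Define $L_Q$ and $I_Q$ by replacing $P,P_k,\mathcal P$ with $Q,Q_k,\mathcal Q$. Then $I_Q$ is the mutual information between $S$ and $A$ under $\mathcal Q$. Hence $0\le I_Q\le\ln((1+R)F_s)$.

For a function $\psi$ not depending on $\tau$,
\[
\frac{d}{d\tau}\E_P\psi=\sum_{k,A}P_k(A)\big(\psi(A\cup\{k\})-\psi(A)\big).
\]
Also, with $m(A)=\E_{\mathcal Q}[\,|S|\mid A]$,
\[
\frac{\partial}{\partial\tau}\ln Q(A)=\frac{|A|}{\tau}-\frac{m(A)-|A|}{1-\tau}.
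\]
Combining these identities, and doing the same for $Q$, gives
\[
I_P'=L_P+\frac{\E_Pm(A)-g}{1-\tau},\qquad I_Q'=L_Q .
\]
By Step 1,
\[
|\E_Pm(A)-g|\le\zeta^{-1}\E_{\mathcal Q}\big||S|-g\big|=O(K^{3/4}).
\]
Hence $I_P'=L_P+o(K)$.

\emph{Step 3: comparing rows and symbols.}
By the variance bounds, the row and the symbol of a uniform edge are each within total variation distance $O(K^{-1/2})$ of uniform. Their sets differ in $e+1$ elements, and $\E(e+1)\le2$. So $\mathcal P$ and $\mathcal Q$ have a coupling whose expected symmetric difference has size $O(K^{3/4})$.

Thin both sets with the same coins. By subadditivity of entropy, the symmetric difference of the thinned sets has entropy at most $KH(O(K^{-1/4}))=o(K)$. The entropies of $P$ and $Q$ thus differ by $o(K)$. The relative entropy of $P$ with respect to $Q$ lies in $[0,\ln(1/\zeta)]$. Therefore $I_P-I_Q=o(K)$.

Let $\alpha=\alpha(\tau)$ be as in Lemma \ref{lem:point}. Integration by parts shows that the integral of $(1-\alpha)(I_P-I_Q)'$ over $[\tau_0,1-\tau_0]$ is $o(K)$. Hence
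\begin{equation}\label{eq:upper}
\int_{\tau_0}^{1-\tau_0}\!\big(\alpha L_Q+(1-\alpha)L_P\big)\,d\tau\le\ln F_s+o(K).
\end{equation}

\emph{Step 4: using the matchings.}
Choose a uniform edge $(x,k,s)$ and thin $S_s\setminus\{k\}$ to obtain $A$. The pair $(k,A)$ has law $P_k(A)/g$. Put $u=Q_k(A)/P_k(A)>0$. Then $\E u\le\E_{\mathcal Q}|S|/g\le1$.

The set $S_x$ consists of $S_s\setminus\{k\}$ and $e$ further elements. So it is thinned to $A$ with $(1-\tau)^e$ times the probability that $S_s\setminus\{k\}$ is. Distinct symbols containing $k$ are matched to distinct rows not containing $k$. Splitting $Q(A)$ according to whether $k\in S$, we obtain
\begin{multline*}
Q(A)\ge(1-\tau)Q_k(A)\\
+(1-\zeta)R\,P_k(A)\,\E[(1-\tau)^e\mid k,A].
\end{multline*}
Put $\chi=\min\{1,(1-\zeta)R/(q-1)\}$, which tends to $1$. It follows that
\[
\frac1{\lambda_k(A)}\ge1+\frac{\chi\,\E[c_e\mid k,A]}{u}.
\]
By concavity of the logarithm,
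\[
\ln\frac1{\lambda_k(A)}\ge\chi\,\E\Big[\ln\Big(1+\frac{c_e}u\Big)\Bigm|k,A\Big].
\]

The terms of $L_Q$ with $P_k(A)=0$ are nonnegative and may be dropped. Lemma \ref{lem:point}, with $\E u\le1$ and $\E e\le1-\gamma$, now gives
\begin{align*}
&\alpha L_Q+(1-\alpha)L_P\\
&\qquad\ge\chi g\,\E\Big[(1-\alpha+\alpha u)\ln\Big(1+\frac{c_e}u\Big)\Big]\\
&\qquad\ge\chi g\,\big(\gamma\varphi_0+(1-\gamma)\varphi_1\big).
\end{align*}
We have $g/K\to\mu$, $\varphi_1=\ln q$, and
\[
\int_0^1\varphi_0\,d\tau=\int_0^1\ln\frac{q-\tau}{1-\tau}\,d\tau=qH(\mu).
\]
Insert the lower bound into (\ref{eq:upper}) and divide by $K$. Letting $K\to\infty$ and then $\tau_0\to0$ proves the theorem. \hfill$\square$

\end{document}
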